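# Ensemble averages of Gaussian-feature classifiers: an exact law, and the Steiner point at jamming

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with the hinge loss show a cusp in test error at the jamming transition $N^*$, the number of parameters at which the $P$ training points are first fitted. Averaging independently initialized networks largely removes this cusp. We ask which function the average is, and answer for linear models with $N$ Gaussian features, for any kernel and dataset with an invertible Gram matrix.

We prove an identity, exact at all $N$ and $P$, between the minimum-norm classifier and a kernel machine started from a random function. When $N\to\infty$ with $N\ge N^*+cP$ for a fixed $c>0$, the two can be coupled so that they are equal with probability tending to one. Near jamming, the average of the normalized outputs is within an explicit distance of the Steiner point of the version space, for any training rule that fits the data. The unnormalized average behaves differently. For $N<P$ it grows like $\log n$ with the ensemble size $n$, and its predictions converge at rate $1/\log n$, at test points where an explicit coefficient is nonzero.

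The unnormalized average also fails to converge for linearized analytic networks whenever fitting has probability strictly between 0 and 1. For test inputs with a positive density in dimension at least two, it fails for shallow ReLU features at every width that can fit the data.

## Introduction

The test error of a network trained with the hinge loss peaks at the jamming transition and decreases beyond it [2]. Geiger et al. [1] explained the decrease by splitting the output $f_N$ into an ensemble average $\bar f_N$ and a fluctuation. They estimated the fluctuation, observed that averaging twenty networks flattens the error curve, and recommended ensembles just past $N^*$.

Their theory identifies $\bar f_N$ only as $N\to\infty$, where it becomes a kernel predictor. Near $N^*$, the kernel of a single network is far from its limit and the norm of the output diverges. What does the ensemble compute there? Does its average exist at all?

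We study these questions in the Gaussian feature model of [3], which keeps the randomness of a finite-size kernel and omits its evolution during training. The kernel and the dataset are arbitrary, provided the Gram matrix is invertible.

First, we relate the two sources of noise distinguished in [1]: the random kernel and the random initial function. For the minimum-norm solution, the first can be exchanged exactly for the second (Theorem 1). When $N-N^*$ is at least of order $P$, a large model equals, with high probability, an infinite one started from a random function whose amplitude solves one scalar equation (Theorem 2).

Second, we locate the average of the outputs normalized by their weight norms (Theorem 3). Up to explicit errors, it follows a curve from the Steiner point of the version space, at jamming, to the kernel support vector machine. The statement at jamming holds for every training rule that fits the data. For a family of kernels with a diagonal spike, this average is Bayes consistent at jamming, although its members are not when labels are noisy (Corollary 4).

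Finally, the plain average has no finite mean for $N\le P$, and we compute what replaces the law of large numbers (Theorem 5). Its divergence extends to two classes of non-Gaussian networks (Theorem 6).

### Related works

For the square loss, the average of Gaussian feature models is close to kernel regression with an effective ridge [3]. Overparametrized ensembles are studied for more general features in [4], and their optimal size in [5]. These results use a closed form for the predictor, which the hinge loss does not have.

For classification, ensembles with convex losses are characterized in [6], and single max-margin classifiers in [7–9]. These are asymptotic descriptions for specific high-dimensional data models. A principal tool is Gordon's comparison with an auxiliary problem [10, 11], which transfers statements about quantities that concentrate. The function $F_t$ below solves that auxiliary problem. Theorems 1 and 2 replace the comparison by an identity and by a total variation approximation of the whole predictor, with no model for the data. To our knowledge both are new. Theorem 3(a) uses the usual comparison, localized as in [12].

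The location of the transition follows from conic integral geometry [13]; see [14] for training in random subspaces. The law of the margin alone can also be expanded with Taylor's Gaussian kinematic formula [15]. Randomizing a dimension to obtain exact formulas was used for least squares, with a determinantal surrogate design, in [16]. Averaging over the version space is the idea behind Bayes point machines [17], which aim at its center of mass.

## 1 Setting

### 1.1 Model and training

Let $\Theta$ be a positive semidefinite kernel. Let $(x_i,y_i)_{i\le P}$, with $y_i=\pm1$, be a training set whose Gram matrix $\Theta(x_i,x_j)$ is invertible. Let $g,g_1,g_2,\dots$ be independent centered Gaussian processes with covariance $\Theta$. The model and its loss are
$$f=\sum_{j=1}^N w_jg_j,\qquad \frac1{2P}\sum_{i=1}^P\max\big(0,1-y_if(x_i)\big)^2 .$$
If $\Theta$ is the tangent kernel of a network, this is the linearized network, with its initial output subtracted, trained along $N$ Gaussian directions of parameter space. The kernel $N^{-1}\sum_jg_j(x)g_j(x')$ fluctuates at order $N^{-1/2}$, so in this respect $N$ plays the role of the width in [1].

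We write Fit for the event that zero loss is attainable. A *training rule* chooses a zero-loss $w$ on this event, using only the values $g_j(x_i)$, the training set and independent randomness. Its normalized output is $\hat f=f/\|w\|$.

We reserve $f_N$ and $\hat f_N$ for the zero-loss solution of least norm $\|w\|$, which is the limit of vanishing weight decay. Its margin is $T=1/\|w\|$. Ensembles consist of independent runs conditioned on Fit, with the training set fixed.

### 1.2 The infinite model with a random start

Let $\mathcal H$ be the span of the functions $z_i=y_i\Theta(\cdot,x_i)$, with the reproducing kernel inner product. The $z_i$ form a basis, and $y_ih(x_i)=\langle z_i,h\rangle$ for $h\in\mathcal H$.

The process $g$ is the sum of a standard Gaussian vector of $\mathcal H$ and an independent centered process $g^\perp$ that vanishes on the training set. For any training rule, $\sum_jw_jg_j^\perp/\|w\|$ is a copy of $g^\perp$, independent of the components in $\mathcal H$. It therefore suffices to work in $\mathcal H$. Norms and inner products of random functions refer to their components in $\mathcal H$.

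For $t\ge0$, put
$$C_t=\{h\in\mathcal H:\langle z_i,h\rangle\ge t\ \text{ for all } i\}.$$
The cone $C_0$ is the version space. Let $F_t$ be obtained from $g$ by projecting its component in $\mathcal H$ onto $C_t$. Then
$$F_t=g+\sum_i\alpha_i(t)z_i,\qquad \alpha_i(t)\ge0 .$$
Thus $F_t/t$ is the zero-loss function nearest to $g/t$. It is the output of the kernel machine started from $g/t$, with vanishing weight decay towards its start. Define
$$S(t)=\{i:\alpha_i(t)>0\},\quad k(t)=|S(t)|,\quad A(t)=\sum_i\alpha_i(t),\quad U(t)=\|F_t-g\|^2 .$$
In the language of jamming, $k$ counts the contacts and $A$ is the total force.

For a set $S$ of indices, let $\Pi_S$ be the projection onto $E_S=\mathrm{span}(z_i:i\in S)$. Let $b_S\in E_S$ satisfy $\langle b_S,z_i\rangle=1$ for $i\in S$, and put $b=b_{\{1,\dots,P\}}$. The optimality conditions give
$$F_t=tb_{S(t)}+(I-\Pi_{S(t)})g,\qquad \langle F_t-g,F_t\rangle=tA(t).\tag{1}$$
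Since $C_t=tb+C_0$, the function $F_t$ is continuous and piecewise affine in $(t,g)$, and 1-Lipschitz in $g$.

By duality, $U(t)/2$ is the maximum over $\alpha\ge0$ of $\sum_i\alpha_i(t-\langle z_i,g\rangle)-\frac12\|\sum_i\alpha_iz_i\|^2$, and the maximizer is unique. Hence $U$ is convex. Using also $A=\langle b,F_t-g\rangle$, we have for almost every $t$
$$U'(t)=2A(t),\qquad \partial_tF_t=b_{S(t)},\qquad A'(t)=\|b_{S(t)}\|^2 .\tag{2}$$
Projection onto a convex set also gives
$$\|h-g\|^2\ge U(t)+\|h-F_t\|^2\qquad(h\in C_t).\tag{3}$$
The Gaussian Poincaré inequality gives $\operatorname{Var}U(t)\le4\,\mathbb EU(t)$.

We define the jamming point as
$$N^*=\mathbb E\,U(0)\le P .$$
Indeed, Fit is the event that a uniformly random subspace meets the interior of $C_0$. By [13, Theorem I], its probability is at most $\eta$ for $N\le N^*-a_\eta\sqrt P$ and at least $1-\eta$ for $N\ge N^*+a_\eta\sqrt P$, where $a_\eta=\sqrt{8\log(4/\eta)}$. In particular, $\mathbb P(\mathrm{Fit})\ge1/2$ when $N\ge N^*+5\sqrt P$.

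## 2 Exact Relationship Between Finite Size and Initialization

Write $\mathrm{Poi}(r;\Lambda)=e^{-\Lambda}\Lambda^r/r!$, with value zero for $r<0$. Let
$$p_N(D)=\frac{D^{N-1}e^{-D^2/2}}{2^{(N+1)/2}\,\Gamma\big(\frac{N+1}2\big)}$$
be the $\chi^2_{N+1}$ density at $D^2$. On the event $U(0)<D^2$, let $t(D)>0$ be the unique solution of $U(t)=D^2$.

**Theorem 1.** *For all $N\ge1$, $D>0$ and measurable $\Psi\ge0$, with $t=t(D)$,*
$$p_N(D)\,\mathbb E\big[\Psi(\hat f_N,T);\mathrm{Fit}\big]=\mathbb E\Big[\Psi(F_t,t)\,\mathrm{Poi}\big(N-k(t);tA(t)\big);\,U(0)<D^2\Big].\tag{4}$$
*Consequently, with $\omega_N(t)=2A(t)\,\mathrm{Poi}(N-k(t);tA(t))$,*
$$\mathbb E\big[\Psi(\hat f_N,T);\mathrm{Fit}\big]=\int_0^\infty\mathbb E\big[\Psi(F_t,t)\,\omega_N(t)\big]\,dt .\tag{5}$$

Summing (4) over $N$ removes the Poisson factor. The case $P=1$ shows that $\sum_{N\ge1}p_N(D)=\Phi(D)$, the normal distribution function. Draw the number of features with probabilities $p_N(D)$, and count the remaining probability as a failure to fit. The trained model then has *exactly* the law of $F_{t(D)}$. In this coupling, its number of parameters is the number of contacts plus a Poisson variable with mean margin × force.

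**Proof.** We compute both sides on each set of contacts. Fix $S$ of size $k$, with $1\le k\le N$. Put $r=N-k$ and $e=b_S/\|b_S\|$, and let $K_S$ be the set of strictly positive combinations of the $z_i$, $i\in S$.

Both sides will be described by a number $\tau=t\|b_S\|>0$, a unit vector $v\in E_S$ with $v_1=\langle v,e\rangle>0$, and a vector $\zeta\in E_S^\perp$. The output will be $tb_S+\zeta$, and the domain of integration will be
$$v\in K_S,\qquad \langle z_i,tb_S+\zeta\rangle>t\quad(i\notin S).\tag{6}$$

*The finite model.* Let $G:\mathbb R^N\to\mathcal H$ have columns $g_j$. Then $W=\Pi_SGG^\top\Pi_S$ is a standard Wishart matrix on $E_S$ with $N$ degrees of freedom. Set
$$q=W^{-1}b_S,\quad w=G^\top q,\quad t=1/\|w\|,\quad v=q/\|q\|,\quad \zeta=t(I-\Pi_S)Gw .$$
The unit vector $tw$ depends only on $\Pi_SG$. Hence $\zeta$ is standard Gaussian in $E_S^\perp$ and independent of $(\tau,v)$. In particular, almost surely no constraint outside $S$ is tight.

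The Karush–Kuhn–Tucker conditions show that on (6), $w$ is the minimum-norm solution and $S$ is its set of tight constraints. Conversely, by Carathéodory's theorem, the minimum-norm solution has positive multipliers on some linearly independent set of tight constraints. So the events (6) partition Fit, up to a null set.

Take $e$ as first basis vector. Block inversion gives $\tau^2=W_{11}-W_{12}W_{22}^{-1}W_{21}$ and $v\propto(1,-\beta)$, where $\beta=W_{22}^{-1}W_{21}$. By the partition theorem for Wishart matrices [18, Theorem 3.2.10], $\tau^2$ is $\chi^2_{r+1}$ and independent of $\beta$, and $\beta$ given $W_{22}$ is $\mathcal N(0,W_{22}^{-1})$. Thus $\beta$ has a multivariate Student law, and $(\tau,\beta)$ has density
$$\frac{\tau^re^{-\tau^2/2}}{2^{(r-1)/2}\Gamma(\frac{r+1}2)}\cdot\frac{\Gamma(\frac{N+1}2)}{\pi^{(k-1)/2}\Gamma(\frac{r+2}2)}\,(1+|\beta|^2)^{-(N+1)/2}.$$
We have $v_1=(1+|\beta|^2)^{-1/2}$, and the surface measure on the hemisphere is $dv=v_1^k\,d\beta$ (a unit point mass if $k=1$). Since $\Gamma(\frac{r+1}2)\Gamma(\frac{r+2}2)=2^{-r}\sqrt\pi\,r!$, the density of $(\tau,v)$ is
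$$2^{(N+1)/2}\Gamma\big(\tfrac{N+1}2\big)\cdot\frac{v_1e^{-\tau^2/2}}{(2\pi)^{k/2}}\,\frac{(\tau v_1)^r}{r!}.\tag{7}$$

*The infinite model.* Put $\zeta=(I-\Pi_S)g$. Up to a null set, $U(0)<D^2$ and $S(t(D))=S$ hold exactly when $\Pi_Sg=\tau e-Dv$ for some $(\tau,v)$ satisfying (6). The map $(\tau,v)\mapsto\tau e-Dv$ is injective, because the component orthogonal to $e$ determines $v$. Its Jacobian is $D^{k-1}v_1$. The density of $(\tau,v)$ is therefore
$$D^{k-1}e^{-D^2/2}\cdot\frac{v_1e^{-\tau^2/2}}{(2\pi)^{k/2}}\;e^{\tau Dv_1}.\tag{8}$$

Here $tA=t\langle b_S,Dv\rangle=\tau Dv_1$. Multiplying (8) by $\mathrm{Poi}(r;\tau Dv_1)$ gives $p_N(D)$ times (7). Sets with $k>N$ contribute to neither side, so summing over $S$ proves (4). To get (5), integrate against $d(D^2)$ and use $U'=2A$. ∎

## 3 Asymptotic Equivalence as $N\to\infty$

Away from jamming, the number of features need not be randomized. For $N>N^*$, define $t_N>0$ and $\sigma_N$ by
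$$\mathbb E\,U(t_N)=N,\qquad \sigma_N=1/t_N .\tag{9}$$

**Theorem 2.** *Fix $c>0$. Consider any sequence of kernels, training sets and sizes with $N\to\infty$ and $N\ge N^*+cP$. The finite model and $g$ can be coupled so that, with probability tending to one, the data are fitted and*
$$\hat f_N=F_T .$$
*Moreover, $\sqrt N\,(T/t_N-1)$ and $\|F_T-F_{t_N}\|$ are bounded in probability.*

The proof is in Appendix A. It uses no bound on the spectrum of the Gram matrix, and $P$ may be fixed or growing. In words, $f_N$ is the output of the kernel machine started from $\sigma g$, where $\sigma=1/T$ differs from $\sigma_N$ by a relative amount of order $N^{-1/2}$.

Equation (9) contains both scalings argued in [1]. Let $f_\infty$ be the kernel support vector machine, that is, the element of $C_1$ of least norm. Then
$$\max\left(\frac{\|f_\infty\|}{\sqrt N},\ \frac{2\,\mathbb EA(0)}{N-N^*}\right)\le\sigma_N\le\frac{\|f_\infty\|}{\sqrt N-\sqrt{N^*}} .$$
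The first lower bound follows from $\mathbb EU(t)\ge\|\mathbb EF_t\|^2$ and $\mathbb EF_t\in C_t$. The second follows from convexity of $U$, and the upper bound from $F_0+tf_\infty\in C_t$. For a given dataset, the amplitude thus scales like the kernel fluctuations at large $N$, and like $(N-N^*)^{-1}$ near jamming.

## 4 The Normalized Ensemble and the Jamming Transition

Put $s_t=\mathbb EF_t\in C_t$. We call
$$s_0=\mathbb E\big[\text{projection of } g \text{ onto } C_0\big]$$
the *Steiner point of the version space*. The name comes from convex geometry, where the Steiner point of a convex body is the limit, as $\sigma\to\infty$, of the mean projection of $\sigma g$ onto it. At the other end of the curve, $s_t/t\to f_\infty$ as $t\to\infty$.

**Theorem 3.** *Suppose $\mathbb P(\mathrm{Fit})\ge1/2$.*

*(a) For every training rule,*
$$\big\|\mathbb E[\hat f\mid\mathrm{Fit}]-s_0\big\|\le8\Big((N-N^*)_++\sqrt{N+N^*}\Big)^{1/2}.$$

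*(b) For the minimum-norm solution and $N>N^*$, with an absolute constant $C$,*
$$\big\|\mathbb E[\hat f_N\mid\mathrm{Fit}]-s_{t_N}\big\|\le C\,(N\log 3N)^{1/4}.$$

*(c) If $\Theta(x_i,x_i)\le1$, the Gram matrix is at least $cI$, and $N^*\ge cP$, then $\|s_0\|\ge c'\sqrt P$, where $c'>0$ depends only on $c$. In that case the relative error in (a) tends to zero as $P\to\infty$ with $N=N^*+o(P)$.*

**Proof.** (a) Gordon's inequality [11] states the following. Let $G$ be a standard Gaussian matrix, $g$ and $\xi$ independent standard Gaussian vectors, and $\psi$ a continuous function on a product of compact sets. Then
$$\mathbb P\Big(\min_w\max_v\,\langle v,Gw\rangle+\psi<a\Big)\le2\,\mathbb P\Big(\min_w\max_v\,\|w\|\langle v,g\rangle+\|v\|\langle\xi,w\rangle+\psi\le a\Big).$$
Take $\|w\|=1$, $\|v\|\le1$ and $\psi=-\sup_{h\in B}\langle v,h\rangle$, with $B$ compact and convex. Letting $a\downarrow0$ gives
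$$\mathbb P(Gw\in B\text{ for some unit }w)\le2\,\mathbb P\big(\operatorname{dist}(g,B)\le\|\xi\|\big).$$
By exhaustion this holds for every closed convex $B$.

For a unit vector $u\in\mathcal H$, take $B=\{h\in C_0:\langle u,h-s_0\rangle\ge R\}$. By (3), the event $\operatorname{dist}(g,B)\le\|\xi\|$ implies
$$R\le Y:=|\langle u,F_0-s_0\rangle|+\big(\|\xi\|^2-U(0)\big)_+^{1/2}.$$
The first term has mean at most 1. The variable $\|\xi\|^2-U(0)$ has mean $N-N^*$ and variance at most $2N+4N^*$. Integrating over $R>0$ gives
$$\mathbb E\big[\langle u,\hat f-s_0\rangle_+\mid\mathrm{Fit}\big]\le4\,\mathbb EY\le8\Big((N-N^*)_++\sqrt{N+N^*}\Big)^{1/2}.\tag{10}$$
Taking the supremum over $u$ proves (a).

(b) Take $D=\sqrt N$. Stirling's formula gives $p_N(D)\ge1/(C\sqrt N)$. By (3),
$$|\langle u,F_{t(D)}-s_{t_N}\rangle|\le|\langle u,F_{t_N}-s_{t_N}\rangle|+|N-U(t_N)|^{1/2}.$$
Both $\langle u,F_{t_N}\rangle$ and $\sqrt{U(t_N)}$ are 1-Lipschitz in $g$, and $\mathbb EU(t_N)=N$. By Gaussian concentration, the right side has $L^q$ norm at most $C(\sqrt q+(Nq)^{1/4})$. By (4), passing to the finite model multiplies this bound by at most $(C\sqrt N)^{1/q}$. Choose $q=\log3N$ and take the supremum over $u$.

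(c) By (1), for any $K>0$,
$$U(0)=-\sum_i\alpha_i\langle z_i,g\rangle\le KA(0)+\sum_i\alpha_i\big(|\langle z_i,g\rangle|-K\big)_+ .$$
Since $\mathbb E\|\alpha\|^2\le P/c$, the last sum has mean at most $Pe^{-K^2/4}/\sqrt c$. For large $K$ this gives $\mathbb EA(0)\ge cP/(2K)$. Finally,
$$\|s_0\|\ge\sqrt c\,\|\mathbb E\alpha\|\ge\sqrt{c/P}\;\mathbb EA(0).\qquad∎$$

The two ends of the curve are different classifiers in general. If the $z_i$ are orthogonal, then
$$s_0=\frac1{\sqrt{2\pi}}\sum_i\frac{z_i}{\|z_i\|},\qquad f_\infty=\sum_i\frac{z_i}{\|z_i\|^2}.$$
These are parallel only when all the norms agree. Geiger et al. suggested that the residual dependence of the ensemble on $N$ could come from the evolution of the kernel. The example shows that such a dependence also arises with a frozen kernel.

The Steiner point can generalize optimally. We show this for a smooth kernel with a diagonal spike, a form used for regression in [19].

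**Corollary 4.** *Let the data be i.i.d. from a fixed law whose input marginal $\mu$ has no atoms. Let $\Theta_0$ be a measurable kernel with $\Theta_0(x,x)\le1$, whose reproducing kernel space is separable and dense in $L^2(\mu)$. Take*
$$\Theta(x,x')=\mathbf 1_{x=x'}+P^{-3/4}\Theta_0(x,x'),\qquad N=\lceil N^*+5\sqrt P\rceil .$$
*For every training rule, the test error of $\operatorname{sign}\mathbb E[\hat f\mid\mathrm{Fit}]$ tends in probability to the Bayes error as $P\to\infty$. If $\mathbb P(y=1\mid x)\notin\{0,\frac12,1\}$ with positive probability, the expected test error of a single member stays bounded away from the Bayes error.*

The proof is in Appendix B.

## 5 The Plain Ensemble as $n\to\infty$

The ensemble of [1] is the unnormalized mean $\bar f^{\,n}_N$ of $n$ copies of $f_N$. Its convergence is deduced there from the law of large numbers and the central limit theorem, which leads to a $1/n$ correction to the test error. In our model, the moments needed for these two theorems exist only for $N\ge P+1$ and $N\ge P+2$ respectively.

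**Theorem 5.** *Fix the kernel, the training set and $N$. Let $x$ be a point whose addition keeps the Gram matrix invertible.*

*(a) If $N\le P$, then $u\,\mathbb P(\pm f_N(x)>u\mid\mathrm{Fit})\to c_\pm$ as $u\to\infty$, where*
$$c_\pm=\frac{2}{\mathbb P(\mathrm{Fit})}\,\mathbb E\big[A(0)\,F_0(x)_\pm;\ k(0)=N\big]>0 .$$
*With $m_N(x)=c_+-c_-$, we have $\bar f_N^{\,n}(x)/\log n\to m_N(x)$ in probability. If $m_N(x)\ne0$, then*
$$\mathbb P\big(\operatorname{sign}\bar f_N^{\,n}(x)\ne\operatorname{sign}m_N(x)\big)\sim\frac{\min(c_+,c_-)}{|m_N(x)|\,\log n}.$$

*(b) If $N\ge P$ and $q>0$, then $\mathbb E|f_N(x)|^q<\infty$ if and only if $q<N-P+1$.*

The function $m_N$ is proportional to the Steiner average restricted to configurations with exactly $N$ contacts and weighted by the force. For $N<P$ it classifies every training point correctly. The infinite ensemble is therefore governed by the members that barely fit the data.

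This effect is of practical size only near jamming, because $k(0)$ concentrates within $O(\sqrt P)$ of $N^*$ [13]. Dividing each output by $\|w\|$ removes it, since $|\hat f(x)|^2\le\sum_jg_j(x)^2$.

**Proof.** (a) By (5) and the substitution $t=r/u$,
$$u\,\mathbb P(f_N(x)>u;\mathrm{Fit})=\int_0^\infty\mathbb E\big[\omega_N(r/u);\,F_{r/u}(x)>r\big]\,dr .$$
Almost surely the constraints outside $S(0)$ are strict, so $S(t)=S(0)$ for small $t$. Hence $\omega_N(t)\to2A(0)\mathbf 1_{k(0)=N}$ as $t\to0$.

By (2), there is a deterministic $L$ with $|F_t(x)-F_0(x)|\le Lt$ and $A(t)\le A(0)+Lt$. For $u\ge2L$, the integrand vanishes unless $r\le2|F_0(x)|$, and it is at most $2A(0)+2|F_0(x)|$. Dominated convergence gives $c_+$, and likewise $c_-$. Both are positive, because every set $S$ occurs as $S(0)$ with positive probability and $g^\perp(x)$ is nondegenerate.

The rest is the single-large-term argument for Cauchy tails (see [20]). Put $\ell=\log n$ and $m=m_N(x)$. Discard the terms of the ensemble that exceed $n\ell^{3/4}$ in absolute value. The remaining sum has mean $(m+o(1))n\ell$ and variance $O(n^2\ell^{3/4})$. For fixed $\eta>0$, it thus lies within $\eta n\ell$ of $mn\ell$, except with probability $O(\ell^{-5/4})$. The probability of discarding any term is $O(\ell^{-3/4})$. This proves the convergence.

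Suppose $m>0$ and $\eta<m$; the case $m<0$ is symmetric. Two or more terms are discarded with probability $O(\ell^{-3/2})$. Outside an event of probability $o(1/\ell)$, the full sum is therefore nonpositive if some term is below $-(m+\eta)n\ell$, and only if some term is at most $-(m-\eta)n\ell$. These events have probabilities asymptotic to $c_-/((m\pm\eta)\ell)$. Let $\eta\to0$.

(b) The event $T\ge1$ contributes a finite amount to every moment. By (5), the remainder is
$$\int_0^1t^{-q}\,\mathbb E\big[\omega_N(t)|F_t(x)|^q\big]\,dt .$$
Since $k\le P$, we have $\omega_N(t)\le2A(t)(tA(t))^{N-P}$. On the event $k(0)=P$, the ratio $\omega_N(t)/t^{N-P}$ has a positive limit. With Fatou's lemma, the expectation is thus of exact order $t^{N-P}$ as $t\to0$. ∎

## 6 Extension to Non-Gaussian Features

The divergence does not require Gaussian features. Let $\phi_1(x;\theta),\dots,\phi_N(x;\theta)$ be features on $\mathbb R^d$, where the initialization $\theta$ has a continuous positive density on a Euclidean space. On Fit, let $f$ be any measurable choice of a zero-loss linear combination. Write $\|f\|_\mu^2=\int f^2d\mu$.

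**Theorem 6.** *We have $\mathbb E[\|f\|_\mu\mid\mathrm{Fit}]=\infty$ in each of the following cases.*

*(a) The features are jointly analytic in $(x,\theta)$, $\mu$ has a density, and $0<\mathbb P(\mathrm{Fit})<1$.*

*(b) The features are $\max(0,a_j\cdot x+a_{j0})$, with $\theta=(a_j,a_{j0})_{j\le N}$, $d\ge2$, $\mu$ has a positive density, and $\mathbb P(\mathrm{Fit})>0$.*

*In both cases the norms of the ensemble means are almost surely unbounded in $n$.*

Case (a) includes the tangent features of tanh and softplus networks of any depth. Case (b) has no upper restriction on the width.

**Proof.** In case (b) we also have $\mathbb P(\mathrm{Fit})<1$, since all neurons can be inactive on the training set. Decreasing $\mu$, we may assume it has compact support in (a) and a finite second moment in (b). Define
$$\gamma(\theta)=\max\big\{\min_iy_ih(x_i):\ h\in\mathrm{span}(\phi_j),\ \|h\|_\mu\le1\big\}.$$
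Fit is the event $\gamma>0$, and on it $\|f\|_\mu\ge1/\gamma$.

Draw $\theta_0$ and $\theta_1$ independently and uniformly from bounded sets of positive measure, contained in Fit and in its complement respectively. Put $\theta_s=(1-s)\theta_0+s\theta_1$. We claim that, almost surely, $\gamma(\theta_s)$ agrees with a Lipschitz function of $s\in[0,1]$, except at finitely many interior points. It suffices to find, locally in $s$, a basis of the feature space whose training values and $L^2(\mu)$ Gram matrix are Lipschitz, with that matrix invertible.

In case (b), the features are linearly independent unless some $a_j$ vanishes or two neurons have the same hyperplane. These conditions have codimension at least two, so the segment almost surely avoids them.

In case (a), the rank of the features is almost surely maximal at both endpoints. Fix $s_0$, and choose features that form a basis for all nearby $s\ne s_0$. If they are dependent at $s_0$, some combination vanishes there identically in $x$, by analyticity. Replace one of the features involved by that combination divided by $s-s_0$. This preserves analyticity and lowers the order of vanishing of the Gram determinant by two. After finitely many steps we obtain the required basis.

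The Lipschitz function is positive at $0$ and vanishes at $1$. Its reciprocal is not integrable up to its first zero, so
$$\int_0^1\frac{\mathbf 1_{\gamma(\theta_s)>0}}{\gamma(\theta_s)}\,ds=\infty .$$
For uniform $s$, the variable $\theta_s$ has a bounded density with compact support. This density is at most a constant times that of the initialization, which proves the first assertion.

By the Borel–Cantelli lemma, the norm of the $n$-th member divided by $n$ is almost surely unbounded. So are the norms of the ensemble means. ∎

## 7 Conclusion

For minimum-norm classifiers with Gaussian features, a finite number of parameters acts as a random initial function. This is an exact identity at every size. When $N-N^*$ is at least of order $P$, it becomes an asymptotic equality of predictors, with an amplitude fixed by (9).

The normalized ensemble averages over this initial function. Near jamming it approximates the Steiner point of the version space, whichever rule is used to fit the data. The plain ensemble is dominated there by its members of smallest margin, and its predictions converge only logarithmically. This suggests normalizing the outputs before averaging close to $N^*$.

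The exact law and the Steiner point are established here only for Gaussian features. Whether the latter also describes networks whose kernel evolves during training remains open.

## Appendix A. Proof of Theorem 2

By (5), the measure $Q(dg,dt)=\mathbb P(dg)\,\omega_N(t)\,dt$ has mass at most one. Its image under $(g,t)\mapsto(F_t,t)$ is the law of $(\hat f_N,T)$ on Fit. We show that its $g$-marginal is asymptotically Gaussian. Constants depend only on $c$.

**Orders of magnitude.** The hypothesis gives $P\le N/c$ and $N-N^*\ge cN/(1+c)$. Put
$$\Lambda=t_NA(t_N),\qquad R=\sqrt{U(t_N)}+\|g\| .$$
The variance bound gives $U(t_N)=N+O_{\mathbb P}(\sqrt N)$ and $U(0)=N^*+O_{\mathbb P}(\sqrt N)$. Convexity gives $2\Lambda\ge U(t_N)-U(0)$, and (1) gives $\Lambda\le R^2$. Thus $\mathbb ER^2\le CN$, and with probability tending to one
$$N/C\le\Lambda\le R^2\le CN.\tag{11}$$

Fix $K$, and write $t=t_N(1+u/\sqrt N)$ with $|u|\le K$. For large $N$ we have $t_N/2\le t\le2t_N$. Since $2F_{t_N}\in C_t$, we get $\sqrt{U(t)}\le2\sqrt{U(t_N)}+\|g\|$. Then (1) gives
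$$t\|b_{S(t)}\|\le\sqrt{U(t)}+\|g\|\le2R .$$
By (2),
$$\|F_t-F_{t_N}\|\le\frac{4R|u|}{\sqrt N},\qquad t_N|A(t)-A(t_N)|\le\frac{16R^2|u|}{\sqrt N}.\tag{12}$$
Hence, uniformly in $|u|\le K$,
$$tA(t)=\Lambda\,(1+o_{\mathbb P}(1)),\qquad U(t)=U(t_N)+\frac{2\Lambda u}{\sqrt N}+O_{\mathbb P}(1).\tag{13}$$

**Stability of the contact space.** We claim that for each fixed $u$,
$$\mathbb E\|\Pi_{S(t)}-\Pi_{S(t_N)}\|_F^2=o(N).\tag{14}$$
Fix $\eta>0$ and deterministic sets $S,S'$ with $\|\Pi_S-\Pi_{S'}\|_F^2\ge\eta^2P+\eta N$. The singular values of this difference are at most one, so at least $m=\lceil\eta N\rceil$ of them exceed $\eta$. The inequality
$$\|tb_S-t_Nb_{S'}-(\Pi_S-\Pi_{S'})g\|\le N^{1/4}$$
then confines an $m$-dimensional standard Gaussian vector to a fixed ball of radius $N^{1/4}/\eta$. By a volume bound, for large $N$ this has probability at most $(e\eta^{-3}N^{-1/2})^{\eta N/2}$.

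There are at most $4^{N/c}$ pairs $(S,S')$, so with probability tending to one the inequality holds for no such pair. By (1) and (12), it holds with probability tending to one for the pair $(S(t),S(t_N))$. Since $\eta$ is arbitrary and the squared Frobenius norm is at most $P\le N/c$, we obtain (14).

**The number of contacts.** For a Lipschitz vector field $h$, the second-order Stein formula [21] states that
$$\mathbb E\big(\langle g,h(g)\rangle-\operatorname{div}h(g)\big)^2=\mathbb E\|h(g)\|^2+\mathbb E\operatorname{tr}\big[(\nabla h(g))^2\big].$$
By (1), the field $g-F_t$ has Jacobian $\Pi_{S(t)}$, and
$$M(t):=U(t)-tA(t)-k(t)=\langle g,g-F_t\rangle-\operatorname{div}(g-F_t).$$
Therefore $\mathbb EM(t_N)^2\le N+P$. Applying the formula to $F_{t_N}-F_t$, and using (12) and (14), gives $\mathbb E(M(t)-M(t_N))^2=o(N)$. With (13), for each fixed $u$,
$$\frac{N-k(t)-tA(t)}{\sqrt{tA(t)}}=Z-\vartheta u+o_{\mathbb P}(1),$$
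where
$$Z=\frac{N-U(t_N)+M(t_N)}{\sqrt\Lambda},\qquad\vartheta=2\sqrt{\Lambda/N}.$$
The variable $Z$ is bounded in probability. On the event (11), $\vartheta$ lies between two positive constants.

**The coupling.** Let $\varphi$ be the standard normal density. The local limit theorem for the Poisson law gives
$$\omega_N(t)\,dt=\big(\vartheta\,\varphi(Z-\vartheta u)+o_{\mathbb P}(1)\big)\,du .$$
On (11) the error is bounded uniformly in $|u|\le K$, so we may integrate:
$$\mathcal W_K:=\int_{|u|\le K}\omega_N(t)\,dt=\Phi(Z+\vartheta K)-\Phi(Z-\vartheta K)+o_{\mathbb P}(1).$$
It follows that
$$\lim_{K\to\infty}\liminf_{N\to\infty}\mathbb E\min(1,\mathcal W_K)=1.\tag{15}$$

Let $\mathcal W=\int_0^\infty\omega_N(t)\,dt$. Draw $g$, and then $T'$ with density $\omega_N/\mathcal W$, taking $T'=t_N$ if $\mathcal W=0$. The law of $(g,T')$ and the measure $Q$ share a mass of at least $\mathbb E\min(1,\mathcal W)$, which tends to one. Hence $\mathbb P(\mathrm{Fit})\to1$, and the laws of $(F_{T'},T')$ and $(\hat f_N,T)$ are at total variation distance $o(1)$. A maximal coupling gives the first assertion.

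Finally, $Q(|u|>K)\le1-\mathbb E\min(1,\mathcal W_K)$. By (15), $\sqrt N(T/t_N-1)$ is bounded in probability. By (12), so is $\|F_T-F_{t_N}\|$. ∎

## Appendix B. Proof of Corollary 4

Put $\kappa=P^{-3/4}$ and $\lambda=1/(\kappa P)=P^{-1/4}$. Let $\|\cdot\|_0$ be the norm associated with $\Theta_0$. If $x$ is not a training input, then $|h(x)|\le\sqrt\kappa\,\|h\|$ for all $h\in\mathcal H$. By (10), applied to $u$ and $-u$,
$$\hat f(x)=s_0(x)+g^\perp(x)+\varepsilon(x),\qquad \mathbb E\big[|\varepsilon(x)|\mid\mathrm{Fit}\big]=O(P^{-1/8}).\tag{16}$$
The bound is uniform in $x$ and in the training set. Here $g^\perp(x)$ is an independent centered Gaussian variable with variance in $[1,1+\kappa]$.

Write $g(x_i)=\xi_i+\sqrt\kappa\,g^0(x_i)$, where the $\xi_i$ are independent standard Gaussians and $g^0$ has covariance $\Theta_0$. Minimizing over the diagonal part of the correction shows that $F_0=g+\hat h$ off the training set, where $\hat h$ minimizes
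$$J(h)=\lambda\|h\|_0^2+\frac1P\sum_i\big(y_ig(x_i)+y_ih(x_i)\big)_-^2 .$$

Let $\mathcal R(h)=\mathbb E(\xi+yh(x))_-^2$, with $\xi$ an independent standard Gaussian, and let $h_\lambda$ minimize $\lambda\|h\|_0^2+\mathcal R(h)$. Comparison with $h=0$ gives $\mathcal R(h_\lambda)\le1/2$.

If $g^0$ is set to zero, $\nabla J(h_\lambda)$ is an average of $P$ independent centered vectors of variance at most 2. Restoring $g^0$ changes it by at most $2\sqrt\kappa$ in mean norm. Since $J$ is $2\lambda$-strongly convex,
$$\mathbb E\|\hat h-h_\lambda\|_0\le\frac{\sqrt{2/P}+2\sqrt\kappa}{2\lambda}=O(P^{-1/8}).$$
Off the training set, $s_0$ is the mean of $\hat h$ over $g$. With (16), both $s_0-h_\lambda$ and $\mathbb E[\hat f\mid\mathrm{Fit}]-h_\lambda$ therefore tend to zero in probability, uniformly off the training set.

The functional $\sqrt{\mathcal R}$ is 1-Lipschitz on $L^2(\mu)$. By density and truncation, $\mathcal R(h_\lambda)$ tends to the infimum of $\mathcal R$ over measurable functions. The same then holds, in probability, for the ensemble average.

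The loss $a\mapsto\mathbb E(\xi+a)_-^2$ is convex, with negative derivative at zero. For such a loss, convergence of the risk to its infimum implies convergence of the test error to the Bayes error [22, Theorems 1 and 2]. This proves the first assertion.

For the second, choose $\eta>0$ and a set of positive measure on which $\mathbb P(y=1\mid x)$ is at distance at least $\eta$ from $\{0,\frac12,1\}$. By Jensen's inequality, the conditional loss there is at least $\eta h_\lambda(x)^2$. Since $\mathcal R(h_\lambda)\le1/2$, the function $|h_\lambda|$ is bounded by a constant on half of this set. By (16), a single member takes each sign there with probability bounded below. Each disagreement with the Bayes rule costs at least $2\eta$, so the excess error is bounded below. ∎
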